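# Modulated Coupling in Networks of Delay-Coupled Lipschitz Systems: A Square-Root Law for the Delay Margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much delay a diffusively coupled network can tolerate when its coupling strength is a prescribed function of time. The nodes are identical, with an $\ell$-Lipschitz output equation and internal dynamics contracting at rate $\alpha\le\ell/100$, and all links have the same constant delay. Let $\rho$ be the ratio of the largest to the smallest nonzero Laplacian eigenvalue. For every connected undirected graph, we prove that the best delay margin for global synchronization of this class is $\alpha/(\ell^2\sqrt\rho)$, up to absolute constants. A constant coupling strength achieves at most $\pi\alpha/(2\ell^2\rho)$. The larger margin is attained by a periodic pulse train that needs no knowledge of the actual delay. The matching upper bound uses time-varying members of the class. For smooth semipassive systems with exponentially convergent internal dynamics, such as Hindmarsh–Rose neurons, we obtain local synchronization for delays of order $\rho^{-1/2}$.

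## 1 Introduction

Delayed diffusive coupling has to meet two opposing demands. It must be strong enough to align the slowest mode of the network, and weak enough for the delay not to destabilize the fastest mode. For semipassive systems with convergent internal dynamics, sufficient conditions of this form are given in Refs. [1,2].

Murguia, Nijmeijer and Ruths (Ref. [3]) optimize this trade-off. Their sufficient region lies under a unimodal curve, whose peak defines an optimal coupling strength $\gamma^*$ and a maximum delay $\tau^*$. The graph enters their formula for $\tau^*$ only through the eigenratio $\rho=\lambda_k/\lambda_2$, and the formula decays like $\rho^{-2}$.

Their optimization is over constants. Here we keep the graph and the coupling law, and optimize over functions $\gamma(t)\ge0$. Can one then pass the peak, and by how much? For Lipschitz systems, we determine the answer on every graph up to absolute constants. No constant coupling strength has a margin better than order $\rho^{-1}$. Modulation achieves order $\rho^{-1/2}$, and no modulation does better. On a ring of $k$ nodes, the margin thus rises from at most order $k^{-2}$ to order $k^{-1}$.

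Time-varying coupling is known to help local synchronization without delay (Refs. [4,5]). For linear plants, time-varying controllers can overcome long delays (Refs. [6,7]), and our pulses follow the act-and-wait idea of Ref. [6]. Square-root acceleration of linear consensus by Chebyshev polynomials is also standard (Ref. [8]). We know of no earlier result in which modulation improves the order of the delay margin of a nonlinear network.

Our pulse heights are built from the ordering of Chebyshev steps due to Lebedev and Finogenov (Ref. [9]). Its response to additive errors is bounded in Ref. [10], and its sensitivity to a varying Hessian is studied in Ref. [11]. Related schedules, including repeated cosine-square layers, are used for nonquadratic optimization in Refs. [12,13]. These results do not cover our problem. A single pulse can amplify the synchronization error by a factor of order $\rho$, while the drift between pulses has relative size $\rho^{-1/2}$, mixes the Laplacian modes, and feeds the internal states. To close this loop without logarithmic loss, we use a family of seminorms in all of which the node dynamics is Lipschitz.

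Sections 2 and 3 set up the problem. Section 4 states the results, Section 5 applies them, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

The Euclidean norm is $|\cdot|$. For $v=\mathrm{col}(v_1,\dots,v_k)$ with mean $\bar v$, put $|v|_\perp^2=\sum_i|v_i-\bar v|^2$. A *dyadic* number is one of $1,2,4,\dots$. Unless stated otherwise, $C$ denotes a positive absolute constant that may change from line to line.

### 2.1 Communication Graphs

Graphs $\mathcal G$ are connected and undirected, with $k\ge2$ nodes and nonnegative weights. The Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_k$, and $\rho(\mathcal G)=\lambda_k/\lambda_2$. We write $Lv$ for $(L\otimes I)v$. Degrees are not normalized, since a common factor can be absorbed in $\gamma$.

### 2.2 Semipassive and Convergent Systems

We follow Refs. [1,3]. A system with state $x$, input $u$ and output $y$ is *semipassive* if some $C^1$ storage function $V\ge0$ satisfies $\dot V\le y^Tu-H(x)$, with $H\ge0$ outside a ball. It is *strictly* semipassive if $H>0$ there.

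Internal dynamics $\dot\zeta=q(\zeta,y)$ satisfies the *Demidovich condition* if $P\,\partial_\zeta q+(\partial_\zeta q)^TP$ is uniformly negative definite for some constant positive definite $P$. This implies exponential convergence. A linear change of $\zeta$ gives $P=I$.

## 3 System Description and Problem Statement

The network is
$$\dot\zeta_i=q(t,\zeta_i,y_i),\qquad \dot y_i=a(t,\zeta_i,y_i)+u_i,\qquad u(t)=-\gamma(t)\,L\,y(t-\tau),\tag{1}$$
with node states $x_i=\mathrm{col}(\zeta_i,y_i)$ of any finite dimension. The functions $q,a$ are locally bounded, measurable in $t$, and locally Lipschitz in the state, uniformly on bounded time intervals. The *gain* $\gamma$ is measurable and locally bounded.

Let $\mathcal N(\alpha,\ell)$ be the class of node systems such that, for all arguments,

**(H1)** $\;|a(t,\zeta,y)-a(t,\zeta',y')|\le\ell\,(|\zeta-\zeta'|+|y-y'|)$,

**(H2)** $\;(\zeta-\zeta')^T\big(q(t,\zeta,y)-q(t,\zeta',y')\big)\le-\alpha|\zeta-\zeta'|^2+\ell\,|\zeta-\zeta'|\,|y-y'|$.

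Condition (H2) follows from the Demidovich condition with $P=I$ and a Lipschitz bound in $y$. Throughout, $0<\alpha\le\ell/100$, which can be arranged by decreasing $\alpha$. For this class, solutions of (1) exist for all $t\ge0$.

**Definition 1.** The network *synchronizes* if there are $K,\beta>0$ such that all solutions satisfy
$$|x(t)|_\perp\le Ke^{-\beta t}\max_{-\tau\le s\le0}|x(s)|_\perp,\qquad t\ge0.\tag{2}$$
It synchronizes *locally at an equilibrium* $x_e$ of the node system if (2) holds whenever the initial functions of all nodes are close enough to $x_e$.

**Definition 2.** The margin $\tau_{\rm mod}(\mathcal G)$ is the supremum of those $\bar\tau$ for which one gain $\gamma(\cdot)\ge0$ synchronizes every system of $\mathcal N(\alpha,\ell)$ on $\mathcal G$, for every constant $\tau\in[0,\bar\tau]$. The margin $\tau_{\rm const}(\mathcal G)$ is defined in the same way with constant gains.

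The problem is to determine $\tau_{\rm mod}(\mathcal G)$ and compare it with $\tau_{\rm const}(\mathcal G)$.

## 4 Main Results

Fix $0<\lambda_-\le\lambda_+$ and put $\rho=\lambda_+/\lambda_-$. Call a graph *admissible* if its nonzero eigenvalues lie in $[\lambda_-,\lambda_+]$. For $\nu>0$ define
$$|v|_\nu^2=\nu\,v^TL(L+\nu^2\lambda_+I)^{-1}v.$$
These are the usual resolvent approximations of a Dirichlet form, rescaled. If an eigenvalue is written as $\lambda_+\theta^2$, the corresponding component of $v$ has weight $\nu^{1/2}\theta(\theta^2+\nu^2)^{-1/2}$. Hence, on an admissible graph,
$$(1+\rho)^{-1/2}|v|_\perp\le\sup_{\nu>0}|v|_\nu\le|v|_\perp.\tag{3}$$

**Lemma 1.** *Assume (H1) and (H2), and let $f=\mathrm{col}(a(t,x_1),\dots,a(t,x_k))$. For every $\nu>0$, solutions of (1) satisfy*
$$|f|_\nu\le\ell(|\zeta|_\nu+|y|_\nu),\qquad |\zeta(t)|_\nu\le e^{-\alpha t}|\zeta(0)|_\nu+\ell\int_0^t|y(s)|_\nu\,ds.$$

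***Proof:*** For $\mu>0$, the matrix $L+\mu I$ is a nonsingular M-matrix, so its inverse has nonnegative entries. Thus $L(L+\mu I)^{-1}=I-\mu(L+\mu I)^{-1}$ is symmetric, with zero row sums and nonpositive off-diagonal entries. It follows that $|v|_\nu^2=\sum_{i<j}m_{ij}|v_i-v_j|^2$ for some $m_{ij}\ge0$. By (H1) and (H2), both inequalities hold with $|v|_\nu$ replaced by a single difference $|v_i-v_j|$. Minkowski's inequality finishes the proof. ∎

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Given $\alpha,\ell,\lambda_-,\lambda_+$, there is a bounded, piecewise constant, periodic gain $\gamma\ge0$ that synchronizes every system of $\mathcal N(\alpha,\ell)$, on every admissible graph, for every constant delay*
$$0\le\tau\le\bar\tau:=\frac{c_0\,\alpha}{\ell^2\sqrt\rho}.$$
*The constants in (2) depend only on $\alpha,\ell,\rho$. The time average of $\gamma$ is at most $C\ell^2/(\alpha\lambda_-)$.*

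The gain is common to all links and does not depend on the state or on the number of nodes. Its average has the order that is needed even without delay; see Step 1 of Section A.4.

**Remark 1.** Covering delays down to zero is expensive: our construction then uses a peak gain and a constant $K$ that grow at least exponentially with $\rho$. If the delay is known to lie in $[\tau_0,\bar\tau]$ with $\tau_0>0$, the proof gives a gain with peak at most $C/(\lambda_-\tau_0)$ and a rate $\beta\ge\alpha/C$. The common delay may then vary measurably in time within that interval.

**Corollary 1.** *Consider an autonomous $C^1$ node system that is semipassive with radially unbounded storage function and satisfies the Demidovich condition. For every compact set $\Omega$ of node states there is $c>0$ with the following property. For all $\lambda_\pm$ there are a periodic gain $\gamma\ge0$ and $r>0$ such that, on every admissible graph and for every $\tau\in[0,c/\sqrt\rho]$, each solution with all $x_i(0)\in\Omega$ and $|x(0)|_\perp<r$ is bounded and satisfies (2).*

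The next theorem shows that Theorem 1 is sharp on each individual graph.

**Theorem 2.** *For every graph $\mathcal G$, with $\rho=\rho(\mathcal G)$,*
$$\frac{c_0\,\alpha}{\ell^2\sqrt\rho}\le\tau_{\rm mod}(\mathcal G)\le\frac{160\,\alpha}{\ell^2\sqrt\rho},\qquad\qquad \tau_{\rm const}(\mathcal G)\le\frac{\pi\alpha}{2\ell^2\rho}.$$

So the eigenratio alone determines the order of the margin, as the estimate of Ref. [3] suggests, but the exponent under modulation is $-1/2$. Tailoring the gain to the whole graph can improve the margin only by a bounded factor.

The upper bound on $\tau_{\rm mod}$ uses time-varying node systems chosen in response to the gain. For one fixed autonomous system, the same exponents appear if a single gain must serve all graphs with given extreme eigenvalues.

**Theorem 3.** *Consider an autonomous $C^1$ node system with an equilibrium $x_e$ at which the Jacobian has an eigenvalue of real part $\Lambda>0$.*

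**(a)** *There is $C'>0$, depending only on the system, such that the following holds when $\rho(\mathcal G)\ge C'$. If a constant gain $\gamma\ge0$ synchronizes the network locally at $x_e$ for all $\tau\in[0,\bar\tau]$, then $\bar\tau\le C'/\rho(\mathcal G)$.*

**(b)** *Let $\rho=\lambda_+/\lambda_->1$ and $\tau>0$. If one gain, of arbitrary sign, gives local synchronization at $x_e$ on all graphs with $\lambda_2=\lambda_-$ and $\lambda_k=\lambda_+$, then*
$$\Lambda\tau\le\log\frac{\sqrt\rho+1}{\sqrt\rho-1}.$$

Part (b) rests on classical polynomial inequalities. It is in the spirit of the eigenratio conditions for discrete-time consensus in Ref. [14].

## 5 Examples

**A. A Lipschitz Oscillator.** Consider
$$\dot\zeta=-\zeta+2y,\qquad \dot y=-y+3\tanh y-2\zeta+u.$$
This system belongs to $\mathcal N(1/50,2)$ and is strictly semipassive with $V=(\zeta^2+y^2)/2$. Its only equilibrium is the origin, with eigenvalues $(1\pm i\sqrt7)/2$, so it oscillates when uncoupled. By Theorem 1, modulation synchronizes it globally for delays of order $\rho^{-1/2}$. By Theorem 3, constant gains are limited to order $\rho^{-1}$ for large $\rho$, even locally.

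**B. Hindmarsh–Rose Neurons.** The model in Ref. [3] is
$$\dot\zeta_1=1-5y^2-\zeta_1,\qquad \dot\zeta_2=0.005(4y+6.472-\zeta_2),\qquad \dot y=-y^3+3y^2+\zeta_1-\zeta_2+3.25+u.$$
It satisfies the hypotheses of Corollary 1 (Refs. [3,15]). Its equilibrium has $y^3+2y^2+4y+2.222=0$, so $-0.73<y<-0.72$. The zeros of
$$s+3y^2-6y+\frac{10y}{s+1}+\frac{0.02}{s+0.005}$$
are eigenvalues of the Jacobian. This function is negative at $s=0.1$ and positive for large $s$. Theorem 3 therefore applies with $\Lambda>0.1$, and the order $\rho^{-1/2}$ in Corollary 1 cannot be improved.

**C. Rings.** A ring with an even number $k\ge4$ of nodes has $\rho=\sin^{-2}(\pi/k)$. By Theorem 2, $\tau_{\rm mod}$ has order $\alpha/(\ell^2k)$, whereas $\tau_{\rm const}\le C\alpha/(\ell^2k^2)$.

## 6 Conclusions

For Lipschitz systems with contracting internal dynamics, the optimal delay margin of any connected undirected graph has order $\alpha/(\ell^2\sqrt\rho)$. This exceeds the margin of every constant gain by a factor of order at least $\sqrt\rho$.

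The result is a scaling law. The constant $c_0$ from our proof is very small, and we make no claim of a practical gain on small networks. For systems with superlinear growth, we have proved only local synchronization. The global margin of such systems, and the case of link-dependent delays, remain open.

## Appendix A: Proofs

### A.1 The Pulse Heights

For a finite sequence $I$ of numbers $h_n$, let $|I|$ be its length and put
$$P_I(\theta)=\prod_{n\in I}(1-h_n\theta^2),\qquad 0\le\theta\le1.$$
A *window* is a run of consecutive entries. Prefixes and suffixes may be empty or complete.

**Lemma 2.** *For each dyadic $N\ge2$ there are numbers $h_1,\dots,h_M\ge1$ and dyadic levels $A_n\le N$ such that, with $b_n=A_n^{3/2}N^{1/2}$:*

**(a)** *$N\le M\le CN$ and $N^2/4\le\sum h_n\le2\sum b_n\le CN^2$.*

**(b)** *$|P_I|\le1$ for all prefixes and suffixes, and $|P_I|\le(N\theta)^{-2}$ for the whole sequence.*

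**(c)** *$|P_I|\le C+C\sum_{n\in I}b_n\,\theta^2(1+|I|\theta)^{-3}$ for every window.*

**(d)** *$\sum_{m\ne n,\ A_m\le A_n}b_m/|n-m|\le CN$ for every $n$.*

***Proof:*** *Step 1: the Lebedev–Finogenov ordering.* For dyadic $d$ let $\phi_d=\sin^2(d\arcsin\theta)$ and $r(d)=\max(1,2d\theta)$. Then
$$\phi_1=\theta^2,\qquad \phi_{2d}=4\phi_d(1-\phi_d),\qquad 0\le\phi_d\le\min(1,d^2\theta^2).$$
For $h\ge1$, let $h'\ge h''$ be the roots of $z^2-4hz+4h$. They satisfy $2h\le h'\le4h$, $1\le h''\le2$, and
$$1-h\phi_{2d}=(1-h'\phi_d)(1-h''\phi_d).$$
Split $1-\phi_d$ repeatedly in this way, always writing the $h'$ factor first. The leaves of the resulting binary tree give a sequence $S_d$ of $d$ numbers, which we call a *skeleton*. Its product is $1-\phi_d$. A tree node with $d'$ leaves represents a factor $1-h\phi_{d'}$, and we call $d'$ its size.

Call the root and all second children *good*. They have $h\in[1,2]$, so their factors have modulus at most one. Number the leaves from $0$. Give leaf $0$ the level $d$, and any other leaf the level equal to the largest power of two dividing its number. An entry of level $A$ is the first leaf of a good node of size $A$, so its value is at most $2A^2$. Every suffix of $S_d$ is a union of good nodes, so its product has modulus at most one.

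A nonempty window $J$ of $S_d$ has a unique entry $n$ of highest level $A$, and it lies in $(n-A,n+A)$. We claim that
$$|P_J|\le r(A)^3.\tag{4}$$
The part of $J$ before $n$ is a union of good nodes. The remaining part is either a good node or a union of first children of sizes $A=d_0>d_1>d_2>\cdots$, starting with $d_1$. The node of size $d_i$ descends through first children from a good node of size $d_{i-1}$. Its factor therefore has modulus at most
$$\max\Big\{1,\ 2(d_{i-1}/d_i)^2\min(1,d_i^2\theta^2)\Big\}\le\big(r(d_{i-1})/r(d_i)\big)^3.$$
To check this inequality, treat $r(d_i)=1$ and $r(d_i)>1$ separately, using $d_{i-1}/d_i\ge2$ in the second case. The product telescopes and gives (4).

*Step 2: padding.* Let $\delta=2^{-13}$. We define *blocks* $B_d$ and *pads* $\Pi_g$ recursively. For $g\le1$, the pad is empty. For dyadic $g\ge2$,
$$\Pi_g=B_1^{62}B_2^{62}\cdots B_{g/2}^{62}\;B_{g/2}^{62}\cdots B_2^{62}B_1^{62},$$
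where products and powers denote concatenation. The block $B_d$ is obtained from $S_d$ by placing a pad $\Pi_g$ on each side of each entry. For an entry of level $A$, we take $g$ to be the largest integer power of two, possibly with negative exponent, such that
$$g\le\delta A(A/d)^{1/10}.$$
Every entry keeps the level it has in its own skeleton. The sequence of the lemma is $\Pi_N$.

By induction, $d\le|B_d|\le2d$, and $g\le|\Pi_g|\le248g$ for $g\ge2$. Indeed, a skeleton window of highest level $A$ has at most $A/A'$ entries of level $A'$. The pads attached to its entries thus have total length at most
$$\sum_{A'\le A}\frac A{A'}\cdot496\,\delta A'(A'/d)^{1/10}\le A.\tag{5}$$

*Step 3: prefixes and suffixes.* We prove two statements by simultaneous induction.

1. $|P_{B_d}|\le1-\phi_d$. Suffixes of $B_d$ have $|P_I|\le1$, and prefixes have $|P_I|\le r(d)^3$.
2. Prefixes and suffixes of pads have $|P_I|\le\min\{1,C(1+|I|\theta)^{-4}\}$.

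Statement 1 follows from Step 1 and statement 2 for smaller pads. For statement 2, let $d\ge2$ be dyadic and note that
$$F_d:=\prod_{d'<d,\ d'\text{ dyadic}}(1-\phi_{d'})=\frac{\phi_d}{d^2\theta^2}\le\Big(1+\frac{d^2\theta^2}{10}\Big)^{-1}.$$
The inequality follows from $\phi_d\le1$ if $d\theta\ge2$, and from $\phi_{d/2}\ge d^2\theta^2/\pi^2$ otherwise.

Let $I$ be a nonempty prefix or suffix of a pad, and let $B_d$ be the largest block that it meets. Then $|I|\le496d$. Moreover, $I$ contains 62 complete copies of every smaller block and at most one incomplete block. Since $r(d)^3\le(1+d^2\theta^2/10)^{60}$, we get for $d\ge2$
$$|P_I|\le r(d)^3F_d^{62}\le(1+d^2\theta^2/10)^{-2}.$$
For $d=1$, the last bound follows from $|P_I|\le1-\theta^2$. This proves statement 2. It also proves (b), because $|P_{\Pi_N}|\le F_N$.

Finally, every prefix of $B_d$ has $|P_I|\le C$. If $\delta d\le1$, this follows from statement 1. Otherwise $B_d$ begins with $\Pi_{\delta d}$. A prefix then either lies in this pad or has $|P_I|\le Cr(d)^3(1+\delta d\theta)^{-4}\le C$.

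*Step 4: general windows.* The copies of blocks and pads in $\Pi_N$ are pairwise nested or disjoint. Take the smallest one containing a given nonempty window $I$. If it is a pad, then $I$ consists of a block suffix, complete blocks and a block prefix. Hence $|P_I|\le C$.

If it is a block $B_d$, then $I$ consists of a window $J$ of $S_d$ and some pieces, each a prefix or suffix of a pad. If $J$ is empty, $|P_I|\le1$. Otherwise let $n$ be the entry of $J$ of highest level $A$. Let $p$ be the length of the longest piece, with $p=0$ if there is none. By Step 3,
$$|P_I|\le C|P_J|(1+p\theta)^{-4}.$$

If $J=\{n\}$, then $|I|\le4p+1$ and $|P_J|\le1+2A^2\theta^2$. Since $A^2\le b_n$, this gives (c).

If $J$ has several entries, then $I$ contains a whole pad $\Pi_g$ attached to $n$. Thus $g\le1+p$ and $g\le|I|$. By (5), $|I|\le3A+2p$. With $\sigma=A/g$, it follows that
$$1+|I|\theta\le6\sigma(1+p\theta),\qquad A\theta\le\sigma(1+|I|\theta).$$
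If $2A\theta\le1$, then (4) gives $|P_I|\le C$. Otherwise (4) gives
$$|P_I|\le C\sigma^5A^2\theta^2(1+|I|\theta)^{-3}.$$
Since $\sigma\le C(N/A)^{1/10}$, we have $\sigma^5A^2\le Cb_n$. This proves (c).

*Step 5: separation.* Consider an entry of level $A$. The next $A-1$ entries of its skeleton have smaller levels. So do all entries in their pads and in its own pads. The same holds to its left, unless it is the first entry of its skeleton. In that case it is preceded by $\Pi_{\delta A}$, whose levels are smaller than $A$. Consequently,
$$|n-m|\ge\delta\min(A_m,A_n)\qquad(m\ne n).$$
There are thus at most $CN/A$ entries of level $A$, which gives $\sum b_n\le CN^2$. For $A\le A_n$, the entries of level $A$ contribute at most $CA^{1/2}N^{1/2}(1+\log(N/A))$ to the sum in (d). Summing over dyadic $A$ proves (d).

Lastly, $h_n\le2A_n^2\le2b_n$. The sequence contains a copy of $S_{N/2}$, whose entries sum to $N^2/4$, the coefficient of $\theta^2$ in $\phi_{N/2}$. This completes (a). ∎

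### A.2 Proof of Theorem 1

The following lemma controls the interaction between pulses.

**Lemma 3.** *Let $\mu_1,\dots,\mu_M\ge0$. Suppose that a total order $\prec$ on the indices satisfies $\sum_{m\prec n}\mu_m/|n-m|\le1/8$ for all $n$. If nonnegative numbers $U_n$ satisfy*
$$U_n\le U+\sum_{m<n}\frac{\mu_mU_m}{n-m},$$
*then $\sum\mu_nU_n\le4U\sum\mu_n$.*

***Proof:*** Give a chain $n_1<\dots<n_j$ the weight $\prod_i\mu_{n_i}/\prod_i(n_{i+1}-n_i)$. Iterating the hypothesis bounds $\sum\mu_nU_n$ by $U$ times the total weight of all chains.

For $l<n$, let $\Phi(l,n)$ be the weight of the chains from $l$ to $n$ whose interior points precede both ends in the order $\prec$, with the factors $\mu_l,\mu_n$ omitted. Splitting at the $\prec$-largest interior point gives
$$\Phi(l,n)=\frac1{n-l}+\sum_{l<m<n,\ m\prec l,\ m\prec n}\Phi(l,m)\,\mu_m\,\Phi(m,n).$$
Since
$$\frac1{(m-l)(n-m)}=\frac1{n-l}\Big(\frac1{m-l}+\frac1{n-m}\Big),$$
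induction on $n-l$ yields $\Phi(l,n)\le2/(n-l)$.

Let $\Phi^-(n)$ be the weight of the chains that end at $n$ and have $n$ as their $\prec$-largest point, with $\mu_n$ omitted. Then
$$\Phi^-(n)=1+\sum_{m<n,\ m\prec n}\Phi^-(m)\,\mu_m\,\Phi(m,n),$$
so $\Phi^-(n)\le2$ by induction. Likewise $\Phi^+(n)\le2$ for chains that start at $n$. The total weight is $\sum_n\Phi^-(n)\mu_n\Phi^+(n)\le4\sum\mu_n$. ∎

*Step 1: one cycle of pulses.* Choose a dyadic $N$ with $4\sqrt\rho\le N<8\sqrt\rho$ and take the sequence of Lemma 2. Put
$$\omega=\alpha/\ell,\qquad \kappa=c_1\omega,\qquad \varepsilon=\kappa/N,\qquad T=\varepsilon/\ell.$$
The absolute constant $c_1\le1$ will be taken small, and $c_0=c_1/16$. Then $\bar\tau\le T/2$. Measure time in units of $T$. This replaces $\ell$ by $\varepsilon$ and $\alpha$ by $\omega\varepsilon$, and gives $\tau\le1/2$.

A *cycle of width* $w\in(0,1/2]$ occupies the interval $[0,M+1]$. On it, $\lambda_+\gamma=h_n/w$ on $[n,n+w)$ for $1\le n\le M$, and $\gamma=0$ elsewhere. The cycle never reads outputs from before time $0$.

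Let $X(t,s;\theta)$ solve $\partial_tX=-\lambda_+\theta^2\gamma(t)X(t-\tau,s)$, with $X(s,s)=1$ and $X=0$ for $t<s$. Regard $X$ as a function of $L$ through $L=\lambda_+\theta^2$. Then
$$y(t)=X(t,0)y(0)+\int_0^tX(t,s)f(s)\,ds.\tag{6}$$

Let $h_*=\max h_n$. Call the cycle *regular* if $\tau\ge w$ or $\tau\le w/(4h_*)$. We claim that in a regular cycle, for $\rho^{-1/2}\le\theta\le1$,
$$|X(t,0)|\le1,\qquad |X(M+1,s)|\le1,\qquad |X(M+1,0)|\le\tfrac14,\tag{7}$$
$$|X(t,s)|\le C+C\sum_{s\le n\le t}b_n\,\theta^2\big(1+(1+t-s)\theta\big)^{-3}.\tag{8}$$

Suppose first that $\tau\ge w$. Pulse $n$ then reads only the idle interval $[n-1+w,n]$. Pulses that start before $s$ have no effect on $X$. The first pulse starting at or after $s$ reads only the values $0$ and $1$. Each later pulse multiplies $X$ by $1-h_n\theta^2$, with linear interpolation while it lasts.

Hence $X(t,s)$ is a convex combination of products $P_I$. Each window $I$ consists of the pulse indices in $[s,t]$, except possibly the first and the last. If $I$ is nonempty, then $1+t-s\le5|I|$. The windows are prefixes if $s=0$ and suffixes if $t=M+1$. So (7) and (8) follow from Lemma 2(b,c).

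Suppose now that $\tau\le w/(4h_*)$, and write $X(t)=X(t,s)$. As long as $X(t-\tau)\le2X(t)$, the solution is positive and $-\dot X\le2h_*X/w$. This gives the stronger bound $X(t-\tau)\le e^{1/2}X(t)$, so the condition persists. Thus $X$ is positive and nonincreasing for $t\ge s$. For $s=0$, we then have $\dot X\le-\lambda_+\theta^2\gamma X$, and hence
$$X(M+1,0)\le\exp\Big(-\theta^2\sum h_n\Big)\le e^{-4}.$$
This proves (7) and (8) in the second case.

*Step 2: the nonlinear response in a regular cycle.* Put $Y_\nu=|y|_\nu$, $Z_\nu=|\zeta|_\nu$ and $W_\nu=Y_\nu+Z_\nu$. Define
$$Y^0=\sup_\nu Y_\nu(0),\quad Z^0=\sup_\nu Z_\nu(0),\quad Q=\sup_\nu\varepsilon\int_0^{M+1}Y_\nu\,dt,\quad R=Y^0+Q+\kappa Z^0.$$
All are finite by (3). Lemma 1 and $\varepsilon(M+1)\le C\kappa$ give
$$Z_\nu\le Z^0+Q,\qquad \varepsilon\int_0^{M+1}W_\nu\,dt\le Q+C\kappa(Z^0+Q)\le CR.\tag{9}$$

Let $\chi(z)=z^{1/2}/(1+z)$. The inequality $\theta/(\theta+\nu)\le(1+D\theta)/(1+D\nu)$, valid for $D>0$, implies
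$$\frac{\theta^2}{(1+D\theta)^3}\cdot\frac{\nu^{1/2}\theta}{\sqrt{\theta^2+\nu^2}}\le\sqrt2\,\frac{\chi(\nu D)}{D^2}\cdot\frac{D^{-1/2}\theta}{\sqrt{\theta^2+D^{-2}}}.$$
Let $D$ be the least dyadic number with $D\ge1+t-s$. By (8) and Lemma 1,
$$|X(t,s)f(s)|_\nu\le C\varepsilon W_\nu(s)+C\varepsilon\sum_{s\le n\le t}b_n\,\frac{\chi(\nu D)}{D^2}\,W_{1/D}(s).\tag{10}$$

Set $W_\nu=0$ at negative times, and define
$$U_n=\sup_{\nu,D>0}\frac1D\int_{n-D}^nW_\nu\,ds,\qquad \psi_\nu(z)=\sum_{D\text{ dyadic},\ D\ge1+z}\frac{\chi(\nu D)}D\quad(z\ge0),$$
with $\psi_\nu(z)=0$ for $z<0$. Uniformly in $\nu$,
$$\int\psi_\nu\le\sum_{D\text{ dyadic}}\chi(\nu D)\le C,\qquad \psi_\nu(z)\le\frac C{1+z}\quad(z\ge0).\tag{11}$$

For fixed $n$ and $D$, the times $s$ that occur in (10) lie in $[n-D,n]$, and $D\ge1+t-n$. Inserting (10) in (6), and using (7) and (9), we obtain
$$Y_\nu(t)\le CR+C\varepsilon\sum_nb_nU_n\,\psi_\nu(t-n).\tag{12}$$

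For $m<n$, the average of $\psi_\nu(s-m)$ over $s\in[n-D,n]$ is at most $C/(n-m)$. This follows from the first bound in (11) if $D\ge(n-m)/2$, and from the second otherwise. For $m\ge n$ the average is zero. Averaging (12) and using (9) therefore gives
$$U_n\le C(R+Z^0)+\sum_{m<n}\frac{\mu_mU_m}{n-m},\qquad \mu_m=C\varepsilon b_m.$$

Order the indices by level, breaking ties arbitrarily. By Lemma 2(d), the sum in the hypothesis of Lemma 3 is at most $C\varepsilon N=C\kappa$. This is at most $1/8$ for small $c_1$. Lemmas 3 and 2(a) now yield
$$\sum b_nU_n\le CN^2(R+Z^0).$$
Integrating (12) and using (11), we get
$$Q\le C\kappa R+C\kappa^2(R+Z^0)\le C\kappa R.$$
For small $c_1$, the term $Q$ in $R$ can be absorbed, so
$$Q\le C\kappa(Y^0+\kappa Z^0).\tag{13}$$

*Step 3: contraction.* Let $Y^1,Z^1$ be the suprema over $\nu$ at time $M+1$. By (6), (7), (9), (13) and Lemma 1, there is an absolute constant $C_1\ge1$ such that
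$$Y^1\le\tfrac14Y^0+C_1\kappa(Y^0+Z^0),\qquad Z^1\le e^{-\omega\kappa}Z^0+C_1\kappa(Y^0+\kappa Z^0).$$
Put $\vartheta=\omega/(8C_1)$ and $E=\sup_\nu Z_\nu+\vartheta\sup_\nu Y_\nu$. Take $c_1\le1/(64C_1^2)$, so that $C_1\kappa\le\vartheta/8$. Since $e^{-\omega\kappa}\le1-\omega\kappa/2$, every regular cycle satisfies
$$E(M+1)\le(1-\omega\kappa/4)\,E(0).\tag{14}$$

*Step 4: unknown delay.* In any cycle, regular or not, Lemma 1 and Gronwall's inequality for $\max_{[0,t]}W_\nu$ give
$$E(t)\le\Gamma E(0),\qquad \Gamma=\frac2\vartheta\exp\Big(2\varepsilon(M+1)+\sum h_n\Big).\tag{15}$$
The number $\Gamma$ does not depend on $w$ or $\tau$.

Choose $J$ with $\Gamma(1-\omega\kappa/4)^J\le1/2$. Let one period of $\gamma$ consist of $J+1$ cycles, with widths
$$w_j=\tfrac12(4h_*)^{-j},\qquad j=0,\dots,J.$$
Cycle $j$ fails to be regular only if $w_{j+1}<\tau<w_j$. For a constant delay, this happens for at most one $j$. Hence $E$ is at least halved in each period. Together with (15) and (3), this proves (2), with $|x(0)|_\perp$ on the right-hand side.

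In the original time scale, a cycle lasts $(M+1)T$, which lies between $\kappa/\ell$ and $C\kappa/\ell$. The integral of $\gamma$ over it is $\sum h_n/\lambda_+\le C/\lambda_-$. This gives the bound on the average. ∎

For Remark 1, repeat a single cycle of width $w=\tau_0/T$. The argument for the case $\tau\ge w$ does not need a constant delay, so (14) holds in every cycle.

### A.3 Proof of Corollary 1

Choose $v$ such that $\{V\le v\}$ contains $\Omega$ and the ball outside which $H\ge0$. Take $P=I$, and enclose $\{V\le v+1\}$ in a product of a $\zeta$-ball and a $y$-ball. On this set, (H1) and (H2) hold for some $\alpha,\ell$. Use the corresponding gain from Theorem 1.

Let $t_1$ be the first time at which some $V(x_i)$ reaches $v+1$. Up to $t_1$, the estimates of Section A.2 apply to completed cycles, and (15) applies to the last incomplete one. So (2) holds on $[0,t_1]$, and $\int_0^{t_1}|u_i|\,dt\le K'|x(0)|_\perp$. Here $K'$ does not depend on the solution, the graph or the delay.

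Whenever $v<V(x_i)\le v+1$, we have $\dot V\le y_i^Tu_i\le R'|u_i|$, where $R'$ bounds $|y|$ on the chosen set. Therefore $V(x_i(t_1))\le v+R'K'|x(0)|_\perp$. If $|x(0)|_\perp<r:=1/(R'K')$, no such time $t_1$ exists. ∎

### A.4 Proof of Theorem 2

The lower bound is Theorem 1 with $\lambda_-=\lambda_2$ and $\lambda_+=\lambda_k$. For the upper bounds, we use linear members of $\mathcal N(\alpha,\ell)$ with scalar $\zeta$ and $y$. Along an eigenvector of $L$ with eigenvalue $\lambda$, their equations are
$$\dot\zeta=-\alpha\zeta+c(t)y,\qquad \dot y=b(t)\zeta-\lambda\gamma(t)\,y(t-\tau),\qquad |b|,|c|\le\ell.\tag{16}$$
Synchronization forces all solutions of (16) to decay for $\lambda=\lambda_2$ and for $\lambda=\lambda_k$.

Let $\gamma$ be constant. The case $b=c=\ell$, $\tau=0$ forces $\gamma\lambda_2>\ell^2/\alpha$. The case $b=c=0$ forces $\gamma\lambda_k\tau<\pi/2$. Here we use the classical fact that, for $v>0$, the equation $z+ve^{-z\tau}=0$ has all roots in $\mathrm{Re}\,z<0$ exactly when $v\tau<\pi/2$, and has a root with $\mathrm{Re}\,z>0$ when $v\tau>\pi/2$. This proves the bound on $\tau_{\rm const}$.

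Now suppose that a gain $\gamma(\cdot)\ge0$ works for all delays in $[0,160\alpha/(\ell^2\sqrt\rho)]$. We derive a contradiction. Put
$$\omega=\alpha/\ell\le1/100,\qquad \Delta=25\alpha/\ell^2,\qquad z=e^{\alpha t}\zeta,$$
so that $\alpha\Delta=25\omega^2$.

*Step 1: the slowest mode needs frequent coupling.* Call an interval $[j\Delta,(j+1)\Delta]$ *heavy* if the integral of $\lambda_2\gamma$ over it exceeds one. In (16), take $\tau=0$, $\lambda=\lambda_2$, $b=c=\ell$, $\zeta(0)=1$ and $y(0)=0$. Then $y\ge0$ and $z$ is nondecreasing.

On an interval $[s,s+\Delta]$ that is not heavy, $y(t)\ge e^{-1}\ell e^{-\alpha t}z(s)(t-s)$. Hence
$$\frac{z(s+\Delta)}{z(s)}\ge1+\frac{\ell^2\Delta^2}{2e}\ge1+4\alpha\Delta\ge e^{2\alpha\Delta}.$$
Since $\zeta$ is bounded, $[0,t]$ contains at least $t/(2\Delta)-O(1)$ heavy intervals. In particular, the lower asymptotic average of $\gamma$ is at least $\ell^2/(50\alpha\lambda_2)$.

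*Step 2: the fastest mode amplifies the internal state.* Take $\lambda=\lambda_k$ and
$$\sigma=\min\Big\{\frac{40\alpha}{\ell^2\sqrt\rho},\frac\Delta2\Big\},\qquad \tau=4\sigma,\qquad \varrho=\ell^2\sigma^2e^{-\alpha\sigma}.$$
For $j\ge0$ put
$$s_j=2j\sigma,\qquad I_j=[s_j+5\sigma,s_j+7\sigma],\qquad H_j=\lambda_k\int_{I_j}\gamma\,dt.$$
Fix a residue class of $j$ modulo 4. We construct $b$ and $c$ successively on the adjacent intervals $[s_j,s_j+8\sigma]$ of this class. Before the first of them, let $b=c=0$, $y=0$ and $z=1$.

Write $s=s_j$ and $F=\ell e^{-\alpha(s+\sigma)}z(s)$. Prescribe the term $b\zeta$ to be $\pm F$ on $[s,s+\sigma]$ and zero on the rest of the interval. Then $y=y^0\pm F\eta$. Here $y^0$ is the unforced continuation of $y$, and $\eta$ is the response to a unit input on $[s,s+\sigma]$.

We have $\eta\ge0$ on $[s,s+4\sigma]$ and $\eta=\sigma$ on $[s+\sigma,s+4\sigma]$. Consequently $\eta\le\sigma(1-H_j)$ on $[s+7\sigma,s+8\sigma]$. By the triangle inequality, one of the two signs gives
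$$\int_s^{s+8\sigma}|y|\,dt\ge F\int_s^{s+8\sigma}|\eta|\,dt\ge F\sigma^2(1+H_j).$$
Choose this sign and put $c=\ell\,\mathrm{sign}\,y$. Then $z$ is nondecreasing, so the prescribed term corresponds to a coefficient with $|b|\le\ell$. Moreover,
$$z(s_j+8\sigma)\ge\big(1+\varrho(1+H_j)\big)z(s_j).$$

For each of the four residue classes, the resulting $\zeta$ must be bounded. Taking logarithms and adding gives
$$\sum_{s_j\le t}\log\big(1+\varrho(1+H_j)\big)\le4\alpha t+O(1).\tag{17}$$

*Step 3: the contradiction.* If $\sigma=\Delta/2$, then $\varrho\ge156\omega^2$. Each term in (17) is at least $150\omega^2=6\alpha\Delta$, and there are at least $t/\Delta$ terms.

Otherwise $\varrho\rho\ge800\omega^2$. Apart from finitely many, each heavy interval is covered by intervals $I_j$, whose masses $H_j$ sum to more than $\rho$. By subadditivity of $H\mapsto\log(1+\varrho H)$, the corresponding terms in (17) sum to at least
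$$\log(1+800\omega^2)\ge600\omega^2=24\alpha\Delta.$$
Each $I_j$ overlaps at most two heavy intervals in positive length, and Step 1 counts the heavy intervals.

In both cases, the left side of (17) is at least $6\alpha t-O(1)$, a contradiction. ∎

### A.5 Proof of Theorem 3

Let $J$ be the Jacobian at $x_e$, and let $E$ be the projection onto the $y$ coordinates. Differentiate (2) with respect to the initial function at the synchronous equilibrium. This shows that, for every nonzero Laplacian eigenvalue $\lambda$, all solutions of
$$\dot\xi=J\xi-\lambda\gamma(t)E\,\xi(t-\tau)\tag{18}$$
are bounded.

**(a)** With $v=\gamma\lambda$, the characteristic function of (18) is $\det(sI-J+ve^{-s\tau}E)$. Apply Rouché's theorem on a small circle in the right half-plane around an unstable eigenvalue of $J$. Since $|e^{-s\tau}|\le1$ there, some $v_0>0$ has the property that (18) is unstable for all $v<v_0$ and all $\tau$. Hence $\gamma\lambda_2\ge v_0$.

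Next put $\tau=2/v$ and $s=vz$. As $v\to\infty$, the characteristic function divided by $v^{\dim x_i}$ converges locally uniformly to
$$z^{\dim\zeta_i}\,(z+e^{-2z})^{\dim y_i}.$$
This limit has a zero with positive real part, because $2>\pi/2$. By Hurwitz's theorem, there is $v_1$ such that (18) is unstable at $\tau=2/v$ for all $v\ge v_1$.

If $\rho(\mathcal G)\ge v_1/v_0$, then $\gamma\lambda_k\ge v_0\rho(\mathcal G)\ge v_1$. Therefore $\bar\tau<2/(\gamma\lambda_k)\le2/(v_0\rho(\mathcal G))$.

**(b)** Let $\lambda\in[\lambda_-,\lambda_+]$. Superpose complete graphs on the node sets $\{1,2,3,4\}$, $\{1,2,3\}$ and $\{1,2\}$, with respective weights $\lambda_-/4$, $(\lambda-\lambda_-)/3$ and $(\lambda_+-\lambda)/2$. The resulting Laplacian has spectrum $0,\lambda_-,\lambda,\lambda_+$. So solutions of (18) are bounded for every $\lambda$ in the interval.

Choose a real constant initial function $\xi_0$ with $\limsup_{t\to\infty}t^{-1}\log|e^{Jt}\xi_0|\ge\Lambda$. By the method of steps, each component of $\xi(t;\lambda)$ is a polynomial in $\lambda$ of degree at most $d=\lceil t/\tau\rceil$. The closed sets
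$$\{\lambda\in[\lambda_-,\lambda_+]:\ \sup_t|\xi(t;\lambda)|\le K\}$$
increase with $K$ and exhaust the interval. Given $\mu\in(0,1)$, one of them therefore has relative measure at least $\mu$.

We use two classical inequalities for a real polynomial $p$ of degree at most $d$ (Ref. [16], Section 5.1). Let $T_d$ be the Chebyshev polynomial.

- *Remez:* if $|p|\le K$ on a subset of relative measure at least $\mu$ in an interval, then $|p|\le K\,T_d(2/\mu-1)$ on that interval.
- *Chebyshev:* $|p(0)|\le T_d\big(\tfrac{\rho+1}{\rho-1}\big)\max_{[\lambda_-,\lambda_+]}|p|$.

Since $\xi(t;0)=e^{Jt}\xi_0$ and $T_d(z)\le e^{d\,\mathrm{arcosh}\,z}$ for $z\ge1$, we obtain
$$\Lambda\tau\le\mathrm{arcosh}\Big(\frac2\mu-1\Big)+\mathrm{arcosh}\frac{\rho+1}{\rho-1}.$$
Letting $\mu\to1$ gives the claim. ∎
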